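# The price of foresight: polynomial robustness-consistency tradeoffs for metrical task systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general algorithm for metrical task systems that stays within a factor $1+\epsilon$ of untrusted advice must accept a competitive ratio of $2^{\Omega(1/\epsilon)}$. We show that this price becomes polynomial if the factor $1+\epsilon$ is required in expectation over a random input whose rare, expensive events cannot be foreseen too reliably. The competitive ratio still holds on every input. Our algorithm works in any metric space and assumes nothing about costs beyond a finite mean. It needs a strictly competitive baseline, and either the mean cost of the advice or polynomially many past instances.

We also determine the exponent of $1/\epsilon$. Suppose the requests and the advice are arbitrary functions of a Gaussian process whose past and future have correlation at most $\rho<1$. Then the optimal exponent is $1/(1-\rho^2)$, which is one plus the signal-to-noise ratio. The lower bound holds even if the input distribution is known. If instead the past changes the probability of any future event by at most $\phi<1$, the exponent is $(1+\phi)/(1-\phi)$, which is optimal among algorithms that know only $\phi$ and the mean.

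## 1 INTRODUCTION

In a *metrical task system* (MTS), cost functions on a metric space arrive online. A decision-maker answers each by choosing a state, and pays the cost of that state plus the distance moved. Special cases include $k$-server and convex function chasing (CFC). A *learning-augmented* algorithm also sees the decisions of an untrusted advice algorithm, typically one trained on past data. It should be *consistent*, costing little more than the advice, and *robust*, having a bounded competitive ratio whatever the advice does (Lykouris and Vassilvitskii, 2018).

Antoniadis et al. (2020) obtained $(1+\epsilon)$-consistency for MTS up to an additive term proportional to the diameter. Christianson, Shen, and Wierman (2023) removed this term. Their algorithm DART combines any advice with any $C$-competitive baseline, and is $(1+\epsilon)$-consistent and $2^{\mathcal O(1/\epsilon)}C$-robust. They proved that the exponential is necessary, both for MTS on the line and for CFC. Better tradeoffs are known under geometric restrictions, such as bounded diameter (Christianson et al., 2022), one-dimensional convex costs (Rutten et al., 2022), and $k$-server (Christianson et al., 2023; Chen et al., 2026).

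The reason to follow learned advice, however, is its good *average* performance. It is therefore natural to pair average-case consistency with worst-case robustness, as has been done for contract scheduling (Angelopoulos et al., 2024) and for problems with quadratic switching costs (Li et al., 2022; Bhuyan et al., 2023). For general MTS this change alone does not help: the exponential bound survives even when the input distribution is known (Proposition 4.1). But the hard distribution has a special feature. Its past announces, with certainty, future events of exponentially small probability. A noisy forecast cannot do this. We therefore ask: *how does the price of robustness depend on how well the future can be predicted?*

**Contributions.** We answer this question in terms of a condition that we call *limited foresight* (Definition 2.2). It says that a warning of a rare, expensive future either is often false or catches only a small fraction of such futures. Under this condition a black-box algorithm, ALARM, is $(1+\epsilon)$-consistent on average and $\mathcal O(C(C/\epsilon)^\kappa)$-robust on every input, for an explicit constant $\kappa$ (Theorem 3.1). This holds for every subclass of MTS that has a $C$-competitive algorithm without additive constant. The algorithm needs one number describing the scale of the costs, or else $\mathcal O((C/\epsilon)^{\kappa-1})$ past instances (Theorem 5.1).

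The condition holds for independent requests, for uniformly contracting hidden Markov chains, and for nonlinear functions of Gaussian processes whose past and future have correlation bounded away from one (Theorem 3.2). We prove matching lower bounds on the exponent for the classes in Table 1 (Theorems 4.2 and 4.3).

*Table 1: Dependence of the optimal robustness on $\epsilon$ for fixed $C\ge3$. New exponents are in bold and are attained up to an arbitrarily small additive error.*

| Input | $(1+\epsilon)$-consistency | Robustness | Lower bound holds given |
|---|---|---|---|
| Adversarial (Christianson et al., 2023) | on each instance | $2^{\Theta(1/\epsilon)}$ | |
| Arbitrary distribution | on average | $2^{\Theta(1/\epsilon)}$ | the distribution |
| Independent | on average | $\boldsymbol{\epsilon^{-1}}$ | the distribution |
| $\rho$-Gaussian | on average | $\boldsymbol{\epsilon^{-1/(1-\rho^2)}}$ | the distribution |
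| $\phi$-dependent | on average | $\boldsymbol{\epsilon^{-(1+\phi)/(1-\phi)}}$ | the mean cost |

The main idea is that *false alarms pay for true ones*. DART budgets for a return to the advice every time it leaves. When no return is needed, leaving saves money. We choose the moment of leaving so that these savings cover the cost of the returns.

Several ingredients come from earlier work. Random thresholds are classical in rent-or-buy and search problems (Karlin et al., 1994; Kao et al., 1996). Predictions of the total cost were used by Anand et al. (2021). For Gaussian inputs we use the hypercontractive inequality of Nelson (1973), which we extend to stopping times by the bisection argument of Christ and Kiselev (2001). Our lower bounds start from the geometric instance of Christianson et al. (2023).

**Notation.** We write $[T]=\{1,\dots,T\}$. Constants in asymptotic notation may depend on the fixed parameters of the input class and on $\kappa$. They do not depend on $\epsilon$, $C$, the horizon, or the metric space. All random quantities are assumed measurable.

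## 2 MODEL & PRELIMINARIES

### 2.1 Metrical Task Systems

An instance consists of a metric space $(X,d)$, a start $x_0$, and requests $f_1,\dots,f_T:X\to[0,\infty]$. An online algorithm chooses $x_t$ after seeing $f_t$, without knowing $T$, and pays
$$\mathrm C_{\rm ALG}=\sum_{t=1}^T f_t(x_t)+d(x_t,x_{t-1}).$$
The offline optimal cost $\mathrm C_{\rm OPT}$ is assumed finite.

We fix a subclass of instances that is closed under taking prefixes. We also fix a possibly randomized baseline ROB with $\mathbb E[\mathrm C_{\rm ROB}]\le C\cdot\mathrm C_{\rm OPT}$ on this subclass, where $C\ge1$. Before choosing $x_t$, the algorithm sees the decision $a_t$ of the advice ADV and the decision $r_t$ of ROB. The coins of ROB are independent of everything else. We use three sequences:

- $z_t$ is the cost of ADV through time $t$.
- $y_t$ is the cost of ROB through time $t$, averaged over its coins.
- $W_t$ is the offline optimal cost of $f_{t+1},\dots,f_T$, starting from $x_0$.

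By the triangle inequality, $\mathrm C_{\rm OPT}=W_0\ge W_1\ge\dots\ge W_T=0$. An offline solution may follow ROB until time $t$, return to $x_0$, and continue optimally. Hence
$$y_T\le C\cdot\mathrm C_{\rm OPT}\le C(2y_t+W_t).\tag{1}$$

### 2.2 Consistency, Robustness, and Foresight

A *source* is a joint distribution of requests and advice over a finite horizon, with $\mathbb E[\mathrm C_{\rm ADV}]<\infty$. Let $\mathcal F_t$ be the $\sigma$-field generated by $f_1,a_1,\dots,f_t,a_t$, and let $\mathcal G_t$ be the one generated by $f_{t+1},\dots,f_T$.

**Definition 2.1.** *An algorithm is **$c$-consistent on average** on a source if $\mathbb E[\mathrm C_{\rm ALG}]\le c\,\mathbb E[\mathrm C_{\rm ADV}]$. It is **$R$-robust** if, for every instance of the subclass and every advice sequence, its expected cost is at most $R\cdot\mathrm C_{\rm OPT}$.*

Robustness makes no reference to a source. Consistency on average is weaker than the instance-by-instance consistency of DART.

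**Definition 2.2.** *Let $\lambda\in(0,1)$, $\theta>1$, and $K\ge1$. A source has **$(\lambda,\theta,K)$-limited foresight** if, for every $(\mathcal F_t)$-stopping time $\tau\in[T]\cup\{\infty\}$ and every $w>0$,*
$$\mathbb P(\tau\le T,\ W_\tau>w)\le\lambda\,\mathbb P(\tau\le T)+K\,\mathbb P(W_0>w)^\theta.\tag{2}$$

Think of $\tau$ as the time of a warning that the rest of the instance will cost more than $w$. Then $\lambda$ bounds the precision of the warning. The second term exempts warnings that catch only a polynomially small fraction of the expensive instances.

### 2.3 Special Classes of Sources

**Gaussian sources.** Let $\xi_1,\zeta_1,\dots,\xi_T,\zeta_T$ be jointly Gaussian vectors. Suppose that $f_t$ is any function of $\xi_t$, and that $a_t$ is any function of $(\xi_s,\zeta_s)_{s\le t}$. The $\zeta_t$ model forecasts and coins available to the advice. The source is *$\rho$-Gaussian* if, for each $t$, every linear functional of $(\xi_s,\zeta_s)_{s\le t}$ has correlation at most $\rho$ with every linear functional of $(\xi_s)_{s>t}$. We call $\rho^2/(1-\rho^2)$ the signal-to-noise ratio.

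One example is a stationary scalar autoregression of order one with coefficient $\rho$. In another, the $\xi_t$ are independent standard Gaussians, and the advice sees all of them in advance through additive white noise with the stated signal-to-noise ratio.

**$\phi$-dependent sources.** A source is *$\phi$-dependent* if $\mathbb P(B\mid\mathcal F_t)\le\mathbb P(B)+\phi$ almost surely for all $t$ and $B\in\mathcal G_t$. This is the one-step form of the mixing coefficient of Ibragimov (1962). We call the source *independent* if $\phi=0$. Its requests need not be identically distributed.

**Hidden Markov sources.** Here $f_t$ is a function of the current state of a possibly time-inhomogeneous Markov chain, and $a_t$ depends on the states so far and on independent coins. If any two rows of each transition kernel are within total variation distance $\phi$, the source is $\phi$-dependent.

## 3 A POLYNOMIAL TRADEOFF UNDER LIMITED FORESIGHT

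ALARM (Algorithm 1) draws a single random tolerance $U$. It follows ROB during a warm-up with budget $b(U)$, and afterwards follows ADV by default. It raises an alarm whenever ADV has spent far more than ROB. It then follows ROB until ROB's cost reaches a fixed fraction of the cost that triggered the alarm.

> **Algorithm 1:** ALARM(ADV, ROB)
>
> **Input:** $\eta,\gamma,\delta\in(0,1)$; $N\ge1$; a function $b\ge0$ with $u\,b(u)$ nondecreasing
>
> 1. Draw $U\in[1,\eta^{-1/\gamma}]$ with $\mathbb P(U\le u)=\eta u^\gamma$.
> 2. **For** $t=1,2,\dots,T$:
>    - Observe $a_t,r_t,z_t,y_t$.
>    - If $z_t>NU\max\{y_t,b(U)\}$, open an alarm labeled $t$.
>    - Close every alarm $s$ with $y_t>\delta z_s$.
>    - If $y_t\le b(U)$ or some alarm is open, set $x_t=r_t$. Otherwise set $x_t=a_t$.

Define
$$\kappa(\lambda,\theta)=\max\left\{\frac{1+\lambda}{1-\lambda},\ \frac{\theta}{\theta-1}\right\}.$$

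**Theorem 3.1.** *Fix $\lambda,\theta,K$ and $\kappa>\kappa(\lambda,\theta)$. For any $\epsilon\in(0,1]$ and $V>0$, the inputs of ALARM can be chosen so that:*

*i. It is $\mathcal O(C(C/\epsilon)^\kappa)$-robust.*

*ii. On every source with $(\lambda,\theta,K)$-limited foresight and $\mathbb E[\mathrm C_{\rm OPT}]\le V$,*
$$\mathbb E[\mathrm C_{\rm ALARM}]\le\mathbb E[\mathrm C_{\rm ADV}]+\epsilon\max\{V,\mathbb E[\mathrm C_{\rm ADV}]\}.$$

*In particular, any $V$ between $\mathbb E[\mathrm C_{\rm OPT}]$ and $\mathbb E[\mathrm C_{\rm ADV}]$ gives $(1+\epsilon)$-consistency on average on such a source.*

The proof is in Supplementary Section A.1 and uses $\gamma=1/\kappa$. To see where the exponent comes from, suppose that the algorithm leaves the advice after paying $L$, and that the advice goes on to pay $Z$ in total. The excess cost is about $2L$ if the algorithm must return, and about $2L-Z$ if the alarm is false. Given $L<Z$, the power law makes the mean of $L$ about $\gamma Z/(1+\gamma)$. Leaving is therefore free on average when $2\gamma/(1+\gamma)<1-\lambda$, which gives the first term of $\kappa(\lambda,\theta)$. The second term comes from balancing the warm-up against the exempted warnings in (2).

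Some information about the scale is necessary. A deterministic instance is an independent source, so without such information the lower bound of Christianson et al. (2023) applies unchanged.

The next theorem, proved in Supplementary Section A.2, verifies the foresight condition.

**Theorem 3.2.** *The following sources have $(\lambda,\theta,K)$-limited foresight, with $K$ depending only on $\lambda$, $\theta$, and the parameter of the class.*

*i. $\rho$-Gaussian sources with $\rho<1$, for all $\lambda\in(0,1)$ and $1<\theta<1/\rho^2$.*

*ii. $\phi$-dependent sources, for all $\lambda\in(\phi,1)$ and $\theta>1$.*

*iii. Hidden Markov sources in which every state has probability at least $\pi>0$ at every time, for all $\lambda\in(0,1)$ and $\theta>1$.*

**Corollary 3.2.1.** *Given $\mathbb E[\mathrm C_{\rm ADV}]>0$ and the parameter of the class, ALARM is $(1+\epsilon)$-consistent on average and $\mathcal O(C(C/\epsilon)^\kappa)$-robust for:*

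*i. any $\kappa>1/(1-\rho^2)$ on $\rho$-Gaussian sources with $\rho<1$;*

*ii. any $\kappa>(1+\phi)/(1-\phi)$ on $\phi$-dependent sources with $\phi<1$;*

*iii. any $\kappa>1$ on independent sources and on the sources of Theorem 3.2.iii.*

For example, these bounds apply to CFC in every $n$-dimensional normed space, with $C=n+1$ (Sellke, 2020). This includes the weighted $\ell^1$ spaces in which the instance-by-instance tradeoff is exponential.

## 4 FUNDAMENTAL LIMITS

All lower bounds in this section hold for arbitrary randomized online algorithms that observe the requests and the advice. They use subclasses of MTS on the real line that have a $3$-competitive baseline, and the subclass may depend on $\epsilon$. The proofs are in Supplementary Section B.

We first confirm that some limit on foresight is needed, by placing a prior on the instance of Christianson et al. (2023).

**Proposition 4.1.** *For every $\epsilon\in(0,1]$ there is a source such that any algorithm that is $(1+\epsilon)$-consistent on average on it has robustness at least $(2^{\lfloor1/\epsilon\rfloor}-1)/2$.*

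The Gaussian exponent cannot be improved, even by an algorithm designed for one specific source.

**Theorem 4.2.** *Let $\rho\in[0,1)$ and $0<\kappa<1/(1-\rho^2)$. For every sufficiently small $\epsilon$ there is a $\rho$-Gaussian source such that any algorithm that is $(1+\epsilon)$-consistent on average on it has robustness $\Omega(\epsilon^{-\kappa})$.*

Together with Corollary 3.2.1, this shows that each additional unit of signal-to-noise ratio costs one more factor of $1/\epsilon$ in robustness. The exponent for $\phi$-dependent sources is optimal for algorithms that are told the mean.

**Theorem 4.3.** *Let $\phi\in[0,1)$ and $0<\kappa<(1+\phi)/(1-\phi)$. There is a $V>0$ such that, for every sufficiently small $\epsilon$, any algorithm that is $(1+\epsilon)$-consistent on average on all $\phi$-dependent sources with $\mathbb E[\mathrm C_{\rm ADV}]=V$ has robustness $\Omega(\epsilon^{-\kappa})$.*

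**Corollary 4.3.1.** *For all $\lambda,\theta$ and $\kappa<\kappa(\lambda,\theta)$, there is a $K$ for which no algorithm satisfies the conclusion of Theorem 3.1, even with $C=3$.*

The corollary follows from Theorems 3.2, 4.2, and 4.3, by taking $\rho^2$ just below $1/\theta$ or $\phi$ just below $\lambda$.

## 5 LEARNING THE SCALE FROM PAST INSTANCES

Without a tail assumption, no fixed number of samples can estimate a mean to within a constant factor. ALARM nevertheless needs only a few samples, because it can use their maximum in place of the mean.

**Theorem 5.1.** *Fix $\lambda,\theta,K$ and $\kappa>\kappa(\lambda,\theta)$, and let $\epsilon\in(0,1]$. Suppose ALARM receives the offline optimal costs of $\mathcal O((C/\epsilon)^{\kappa-1})$ independent instances from an otherwise unknown source with $(\lambda,\theta,K)$-limited foresight. Its inputs can be chosen so that it is $(1+\epsilon)$-consistent on average, with the expectation also taken over the samples. It is $\mathcal O(C(C/\epsilon)^\kappa)$-robust for every value of the samples.*

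The proof is in Supplementary Section C. For Gaussian sources, the exponent of the sample size can be taken arbitrarily close to the signal-to-noise ratio.

## 6 CONCLUDING REMARKS

For consistency on average, limited foresight turns the exponential tradeoff for MTS into a polynomial one, and we have identified the exponent of $1/\epsilon$. Three questions remain open. (i) What is the optimal dependence on $C$? (ii) Can full knowledge of a $\phi$-dependent source lower its exponent? (iii) Does the Gaussian exponent change if the algorithm also sees the raw forecasts?

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

**Parameters.** Put $\gamma=1/\kappa$ and $\beta=1-1/\theta$. The assumption on $\kappa$ says that $\gamma<\beta$ and $2\gamma/(1+\gamma)<1-\lambda$. Choose $\delta\in(0,1/4]$ so small that
$$c_\delta\frac{\gamma}{1+\gamma}+2\delta\le1-\lambda,\qquad\text{where }c_\delta=\frac{2(1+\delta^2)}{1-\delta}\le3.\tag{3}$$
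Set
$$n_0=\max\{1/\delta,\ (2CK/\delta)^{1/(\theta-1)}\},\qquad N=2Cn_0/\delta.$$
Then $N\ge2C/\delta^2$ and $N=\mathcal O(C^\kappa)$. Let $\eta$ be a sufficiently small constant times $\epsilon$. Since $U$ has an atom of mass $\eta$ at $1$,
$$\mathbb E[U^{-\beta}]\le\eta+\int_1^\infty\eta\gamma u^{\gamma-\beta-1}\,du=\frac{\eta\beta}{\beta-\gamma}.\tag{4}$$
We leave $b$ unspecified until the end of the proof.

**Stays and exits.** A *stay* is a maximal interval of times at which the algorithm follows ROB. An *exit* is the first time $i$ of a stay, provided $i\ge2$. Its *level* is $NUy_i$.

An alarm $t$ is not closed at time $t$, because $y_t<z_t/N\le\delta z_t$. So whenever the algorithm follows ADV at time $t$, we have $y_t>b(U)$ and $z_t\le NUy_t$, and all earlier alarms are closed. Consequently every exit $i$ is an alarm, and
$$z_{i-1}\le NUy_i<z_i.\tag{5}$$

Write $Z=z_T$. Let $L$ be the largest level of an exit, and let $H$ be the largest value of $z_s$ over all alarms $s$ ever opened. Empty maxima are zero, so $L\le H\le Z$. Let $\mathcal A$ be the event that some alarm is still open at the end of time $T$.

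**Lemma A.1.** *For every instance, advice sequence, and value of $U$, the cost of ALARM averaged over the coins of ROB is at most each of*
$$6NUy_T\qquad\text{and}\qquad Z\mathbf 1_{\mathcal A^c}+c_\delta L+2\delta H+2b(U).$$

*Proof.* The stays do not depend on the coins of ROB, and $\mathbb E\,d(a_t,r_t)\le z_t+y_t$. A stay $[i,j]$ therefore costs at most $(y_j-y_{i-1})+(z_{i-1}+y_{i-1})=z_{i-1}+y_j$. If $j<T$, returning to ADV adds at most $z_j+y_j$. The total then exceeds ADV's cost on $[i,j]$ by at most $2z_{i-1}+2y_j$. If $j=T$, we instead add ADV's cost $z_{i-1}$ up to the start of the stay. In both cases the whole cost is at most
$$Z\cdot\mathbf 1[\text{ADV is followed at time }T]+2\sum_{\text{stays }[i,j]}(z_{i-1}+y_j).$$

Let $i<i'$ be exits. Alarm $i$ is closed before time $i'$, so $y_{i'}>\delta z_i>\delta Ny_i\ge y_i/\delta$. The levels thus sum to at most $L/(1-\delta)$. By (5) and $z_0=0$, so do the terms $z_{i-1}$.

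Every stay $[i,j]$ but the last is followed by an exit $i'$, and $y_j\le y_{i'}$ is at most $\delta^2$ times the level of $i'$. Let $j^*$ be the end of the last stay, or $0$ if there is none. The cost is at most
$$Z\cdot\mathbf 1[\text{ADV is followed at time }T]+c_\delta L+2y_{j^*}.$$
The first term and $L$ are each at most $NUy_T$, which gives the first bound. For the second, note that ADV is not followed at time $T$ on $\mathcal A$. Also $y_{j^*}\le b(U)+\delta H$, because ROB is followed only during the warm-up or while an alarm is open. □

The next lemma shows that a fixed share of the alarms, weighted by size, are never closed. Write $Q(w)=\mathbb P(W_0>w)$ and
$$\Delta(u)=\bigl(n_0\,Q(n_0u\,b(u))\bigr)^{\theta-1}\,\mathbb E[\mathrm C_{\rm OPT}].$$

**Lemma A.2.** *Fix $U=u$. On a source with $(\lambda,\theta,K)$-limited foresight, both $M=L$ and $M=H$ satisfy*
$$(1-\lambda)\mathbb E[M]\le\mathbb E[M\mathbf 1_{\mathcal A}]+\Delta(u).$$

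*Proof.* Fix $\ell>0$. If $M=L$, let $\tau$ be the first exit with level above $\ell$. If $M=H$, let $\tau$ be the first alarm with $z_\tau>\ell$. In both cases $\tau$ is a stopping time and $\{\tau\le T\}=\{M>\ell\}$. On this event $\tau$ is an alarm, so
$$z_\tau>\max\{\ell,Nu\,b(u)\}\qquad\text{and}\qquad 2Cy_\tau\le2Cz_\tau/N\le\delta z_\tau/2.$$
If $\mathcal A$ fails, this alarm is eventually closed, so $y_T>\delta z_\tau$. By (1),
$$W_\tau>\frac{\delta z_\tau}{2C}\ge\max\left\{\frac{\delta\ell}{2C},\ n_0u\,b(u)\right\}.$$
Applying (2) gives
$$\mathbb P(M>\ell,\ \mathcal A^c)\le\lambda\,\mathbb P(M>\ell)+K\,Q(n_0u\,b(u))^{\theta-1}\,Q\!\left(\frac{\delta\ell}{2C}\right).$$
Integrate over $\ell$. The last factor integrates to $(2C/\delta)\mathbb E[\mathrm C_{\rm OPT}]$, and $2CK/\delta\le n_0^{\theta-1}$. Thus $\mathbb E[M\mathbf 1_{\mathcal A^c}]\le\lambda\mathbb E[M]+\Delta(u)$. Since $\mathbb E[M]\le\mathbb E[Z]<\infty$, we may rearrange. □

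We now compare the cost of an exit with what it saves.

**Lemma A.3.** *Fix the instance and the advice, with $Z<\infty$. With expectations over $U$ only,*
$$\mathbb E[L\mathbf 1_{\mathcal A}]\le\frac{\gamma}{1+\gamma}\,Z\,\mathbb P(\mathcal A)+\eta Z.$$

*Proof.* Let $\mathcal J$ be the set of values of $U$ for which $\mathcal A$ holds. We may assume it is nonempty. Take $u'\in\mathcal J$ and an alarm $s$ that is never closed when $U=u'$.

The threshold $N\max\{uy_s,u\,b(u)\}$ is nondecreasing in $u$, and the closing rule does not involve $u$. So for every $u\le u'$, time $s$ is also an alarm that is never closed. It follows that $u\in\mathcal J$ and that no exit occurs after $s$. Hence
$$L(u)\le Nuy_s\le\frac{u}{u'}z_s\le\frac{u}{u'}Z.$$
Thus $\mathcal J$ is an interval from $1$ to some $u^*$, with $\mathbb P(\mathcal A)=\eta(u^*)^\gamma$ and $L(u)\le uZ/u^*$ on $\mathcal J$. Finally,
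$$\frac1{u^*}\mathbb E[U\mathbf 1_{\mathcal A}]\le\eta+\frac1{u^*}\int_1^{u^*}\eta\gamma u^\gamma\,du\le\eta+\frac{\gamma}{1+\gamma}\eta(u^*)^\gamma.\qquad\square$$

**Completing the proof.** By Lemma A.1, ALARM is $6N\eta^{-\kappa}C$-robust for every admissible $b$. This proves part i.

For part ii, let $G=\mathbb E[Z\mathbf 1_{\mathcal A}]$, with the expectation over both the source and $U$. Lemmas A.2 and A.3 give
$$(1-\lambda)\mathbb E[L]\le\frac{\gamma}{1+\gamma}G+\eta\mathbb E[Z]+\mathbb E[\Delta(U)],\qquad(1-\lambda)\mathbb E[H]\le G+\mathbb E[\Delta(U)].$$
Substitute these into the second bound of Lemma A.1, using $\mathbb E[Z\mathbf 1_{\mathcal A^c}]=\mathbb E[Z]-G$. By (3), the total coefficient of $G$ is nonpositive. Therefore
$$\mathbb E[\mathrm C_{\rm ALARM}]\le\mathbb E[Z]+\frac{3\eta\mathbb E[Z]+4\mathbb E[\Delta(U)]}{1-\lambda}+2\mathbb E[b(U)].\tag{6}$$

Now take $b(u)=Vu^{-\beta}$, so that $u\,b(u)=Vu^{1/\theta}$ is increasing. Markov's inequality gives $Q(n_0u\,b(u))\le1/(n_0u^{1/\theta})$, and hence $\Delta(u)\le Vu^{-\beta}$. By (4), the excess in (6) is $\mathcal O(\eta)\max\{V,\mathbb E[Z]\}$. The choice of $\eta$ completes the proof. □

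### A.2 Proof of Theorem 3.2

Fix $\tau$ and $w$, and write $p=\mathbb P(\tau\le T)$ and $q=\mathbb P(W_0>w)$.

For part ii, $\phi$-dependence gives $\mathbb P(\tau=t,W_t>w)\le(q+\phi)\mathbb P(\tau=t)$. The left side of (2) is thus at most $(q+\phi)p$. If $q\le\lambda-\phi$, this is at most $\lambda p$. Otherwise the left side is at most $1\le(q/(\lambda-\phi))^\theta$.

For the other parts we pass from fixed times to stopping times, following the method of Christ and Kiselev (2001).

**Lemma A.4.** *Let $\mu\in(0,1)$ and $\nu\in(0,1]$ satisfy $\mu+\nu>1$, and let $D\ge1$. Suppose that*
$$\mathbb P(A\cap B)\le D\,\mathbb P(A)^\mu\,\mathbb P(B)^\nu\qquad\text{for all }t,\ A\in\mathcal F_t,\ B\in\mathcal G_t.$$
*Then (2) holds for every $\lambda\in(0,1)$, with $\theta=\nu/(1-\mu)$ and with $K$ depending only on $\lambda,\mu,\nu,D$.*

*Proof.* Let $\tau'$ be the last $t\in[T]$ with $W_t>w$, or $0$ if there is none. Since $W_t$ is nonincreasing, $\{\tau'=t\}\in\mathcal G_t$ for $t\in[T]$, and the event in (2) is $\{\tau\le\tau'\}$. Put $D'=D/(1-2^{1-\mu-\nu})$. For an interval $I\subseteq[T]$, write $p_I=\mathbb P(\tau\in I)$ and $q_I=\mathbb P(\tau'\in I)$. We show by induction on $|I|$ that
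$$\mathbb P(\tau\in I,\ \tau'\in I,\ \tau\le\tau')\le D'p_I^\mu q_I^\nu.$$

The empty interval is trivial. Otherwise choose $m\in I$ so that the parts $I_-$ and $I_+$ strictly before and after $m$ satisfy $p_{I_\pm}\le p_I/2$. On the event in question, either $\tau\le m\le\tau'$, or both times lie in $I_-$, or both lie in $I_+$. The first case is the intersection of an event in $\mathcal F_m$ with an event in $\mathcal G_m$. Using the induction hypothesis and concavity, the total probability is at most
$$Dp_I^\mu q_I^\nu+D'(p_I/2)^\mu\bigl(q_{I_-}^\nu+q_{I_+}^\nu\bigr)\le(D+2^{1-\mu-\nu}D')\,p_I^\mu q_I^\nu=D'p_I^\mu q_I^\nu.$$

Taking $I=[T]$ bounds the left side of (2) by $\min\{p,D'p^\mu q^\nu\}$. If this exceeds $\lambda p$, then $p<(D'/\lambda)^{1/(1-\mu)}q^\theta$. So $K=(D'/\lambda)^{1/(1-\mu)}$ suffices. □

For part i, we use the two-function form of Gaussian hypercontractivity (Nelson, 1973; see O'Donnell, 2014, Chapters 9–11), applied in canonical coordinates. It states the following. Suppose that two jointly Gaussian vectors have correlation at most $\rho$ between any linear functional of one and any linear functional of the other. If $r,s>0$ and $rs\ge\rho^2$, then
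$$\mathbb P(A\cap B)\le\mathbb P(A)^{1/(1+r)}\,\mathbb P(B)^{1/(1+s)}$$
for any event $A$ determined by the first vector and any event $B$ determined by the second.

Fix the product $rs$ strictly between $\rho^2$ and $1/\theta$. Since $rs<1$, the two exponents sum to more than one. Lemma A.4 then gives (2) with exponent $(1+r)/(r+rs)$, which exceeds $\theta$ for small $r$. Lowering the exponent only weakens (2).

For part iii, conditioning on the current state multiplies the probability of a future event by at most $1/\pi$. By the Markov property, Lemma A.4 applies with $D=1/\pi$, $\nu=1$, and $\mu=1-1/\theta$. □

## B Proofs for Section 4

All instances lie on $\mathbb R$ and start at $0$, and we number the steps from $0$. A request *forbids* a set by assigning it infinite cost. Unless stated otherwise, allowed points cost zero. We repeatedly use the identity
$$\text{distance traveled}=\text{final position}+2\cdot\text{distance traveled leftward}.\tag{7}$$

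We first dispose of the cases $\rho=0$ and $\phi=0$. Let one request forbid $(-\epsilon,1)$ and the next forbid $(-\infty,1)$, and let ADV move to $1$. By (7), a $(1+\epsilon)$-consistent algorithm moves left at the first request with probability at most $1/2$. On that request alone it pays at least $1/2$ in expectation, while the optimum is $\epsilon$. Moving to $-\epsilon$ and waiting is $3$-competitive.

### B.1 Proofs of Proposition 4.1 and Theorem 4.3

Fix $h>0$. Put $d_j=2(1+h)^j$ and $p_j=d_j-1$ for $j\ge0$, with $d_{-1}=1$ and $p_{-1}=0$. Step $j$ of the *ladder* allows only $-1$ and $p_j$. After some step $n$, a last request either *forces* the point $p_n$ or repeats step $n$. Waiting at $-1$ until forced is $3$-competitive.

Feed the ladder to an algorithm, with advice $p_0,p_1,\dots$. Let $q_j$ be the probability that it moves from $p_{j-1}$ to $-1$ at step $j$, a distance of $d_{j-1}$. The optimal cost of steps $0,\dots,n$ is $1$, so
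$$\sum_{j\le n}q_j\le\tfrac12\quad\Longrightarrow\quad\text{the robustness is at least }p_n/2.\tag{8}$$

*Proof of Proposition 4.1.* Take $h=1$ and $J=\lfloor1/\epsilon\rfloor-1$. Choose $n\in\{0,\dots,J\}$ with $\mathbb P(n\ge j)=2^{-j}$. Run the ladder through step $n$, force $p_n$, and pad with zero requests. The advice follows the points $p_j$, and its expected cost is $\sum_{j\le J}(p_j-p_{j-1})2^{-j}=J+1\le1/\epsilon$. By (7), the algorithm's expected excess is at least $\sum_{j\le J}2^{-j}\cdot2d_{j-1}q_j=2\sum_{j\le J}q_j$. Consistency bounds this by $1$, so (8) applies with $n=J$. □

*Proof of Theorem 4.3.* Let $\phi>0$. For each $n\ge0$, define a source that runs the ladder through step $n$. On an event $A$ of probability $1/d_n$, the advice follows the points $p_j$, and the last request forces $p_n$ with conditional probability $\phi$. Outside $A$, the advice waits at $-1$ and the last request never forces.

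The advice moves less than $2$ in expectation. Add a constant to the last cost function so that $\mathbb E[\mathrm C_{\rm ADV}]=2$, and take $V=2$. Only the last request is random, and the conditional probability that it forces lies in $[0,\phi]$ until it is revealed. So the source is $\phi$-dependent.

Outside $A$, no algorithm beats the advice. On $A$, an algorithm that is at $-1$ after step $n$ saves the final move of length $d_n$ with probability $1-\phi$. It is there with probability at most $\sum_{j\le n}q_j$. By (7), consistency therefore implies
$$\sum_{j\le n}q_j\bigl(2d_{j-1}-(1-\phi)d_n\bigr)\le2\epsilon d_n\qquad\text{for all }n\ge0.\tag{9}$$
The case $n=0$ gives $q_0\le2\epsilon/\phi$.

Put $g=1/\kappa$. Multiply (9) by $d_n^{-1-g}$ and sum over $n$. All sums converge absolutely, and the right side is $\mathcal O(\epsilon)$. For $j\ge1$ the coefficient of $q_j$ is $c_hd_j^{-g}$, where
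$$c_h=\frac{2(1+h)^{-1}}{1-(1+h)^{-1-g}}-\frac{1-\phi}{1-(1+h)^{-g}},\qquad\lim_{h\to0}hc_h=\frac2{1+g}-\frac{1-\phi}{g}.$$
The limit is positive because $g>(1-\phi)/(1+\phi)$. Fix $h$ with $c_h>0$. Together with the bound on $q_0$, this yields $\sum_{j\ge0}q_jd_j^{-g}=\mathcal O(\epsilon)$. Hence $\sum_{j\le n}q_j=\mathcal O(\epsilon d_n^g)$, and (8) applies for some $n$ with $p_n=\Omega(\epsilon^{-\kappa})$. □

### B.2 Proof of Theorem 4.2

Let $\rho>0$ and $\theta=1/\rho^2$. For an integer $J$, put
$$v=\theta\bigl((\sqrt J+2)^2+4\bigr)-J+1.$$
As $J\to\infty$, we have $1+J/(v+1)\to1/(1-\rho^2)$. Fix $J$ with $1+J/(v+1)\ge\kappa$. For a large real $\Lambda$, set
$$w=\Lambda^{-v},\qquad\sigma=2^{-J}w/\Lambda,\qquad\epsilon=\sigma/(2J+4).$$
Every sufficiently small $\epsilon$ arises in this way.

**The randomness.** For $j\in[J]$, let $(S_j,Y_j)$ and $(S'_j,Y'_j)$ be mutually independent pairs of standard normal variables, each pair having correlation $\rho$. With $\ell=\sqrt{2\ln\Lambda}$, define
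$$B_j=\{Y_j>\sqrt j\,\ell\},\qquad D_j=\{Y'_j>0\},\qquad A_j=\{\rho S_j>(\sqrt j+2)\ell,\ \rho S'_j>2\ell\}.$$
Each $Y_j-\rho S_j$ is independent of $S_j$ and has variance at most one, and likewise for the primed pairs. Standard Gaussian tail estimates give
$$\mathbb P(B_j)\le\Lambda^{-j},\qquad\mathbb P(B_j\cap D_j\mid A_j)\ge1-\Lambda^{-2},\qquad\mathbb P(A_j)=\Lambda^{-\theta((\sqrt j+2)^2+4)-o(1)}.$$
The quantity $\theta((\sqrt j+2)^2+4)-j$ increases with $j$. So for large $\Lambda$ we have $\mathbb P(A_j)/J\ge w\Lambda^{-j}$ for all $j\in[J]$.

Choose $k\in[J]$ uniformly and independently. Set $I=k$ if $A_k$ occurs and a further coin lands heads, and set $I=0$ otherwise. Choose the bias of the coin, depending on $k$, so that $\mathbb P(I=j)=w\Lambda^{-j}$ for $j\in[J]$. Both $k$ and the coin can be generated from additional independent normal variables.

**The requests.** Let $p_{-1}=-\sigma$ and $p_j=\Lambda^j$ for $j\ge0$.

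- Step $0$ forbids $(p_{-1},p_0)$.
- Step $1$ forbids $(p_{-1},p_1)$ if $I\ge1$, and forbids nothing otherwise.
- Step $j\in\{2,\dots,J\}$ forbids $(p_{j-2},p_j)$ if $D_{j-1}$ fails, and forbids nothing otherwise.
- The last request forbids $(-\infty,F)$, where $F=\max(\{1\}\cup\{p_j:B_j\text{ occurs}\})$.

Waiting at $-\sigma$ until the last request is $3$-competitive.

Attach $S$, $S'$, and the additional normal variables to step $1$. Attach $Y'_{j-1}$ to step $j\ge2$, and $Y$ to the last request. Nothing is attached to step $0$. After any later step, the future coordinates are independent, and each is $\rho$ times its own past coordinate plus fresh noise. So the source is $\rho$-Gaussian for any advice that depends only on the variables attached so far.

**The advice.** Call an algorithm *informed* if at each step $j\in[J]$ it also learns whether $I\ge j$. Call it *lazy* if it moves only when its position is forbidden, and then to an endpoint of the forbidden interval. Any algorithm has a lazy version that costs no more on any prefix. This version moves to the endpoint on the side of the original algorithm, so that each move reduces the distance between the two by its length.

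When displaced at step $j$, a lazy algorithm either *advances* to $p_j$ or *retreats* to the left endpoint. Once it retreats, or is not displaced at some step, it is undisturbed until the last request. This is a finite decision problem. Let ADV be an optimal deterministic lazy informed strategy, found by backward induction. Any algorithm that observes the requests and ADV can be simulated by an informed algorithm, so it suffices to consider lazy informed algorithms.

Define the *loss* of a decision as the increase that it causes in the optimal conditional expected total cost. Losses are nonnegative. By telescoping, an algorithm's expected excess over ADV equals its expected total loss.

**A reference strategy.** Consider the strategy that, when displaced at step $j$, advances if and only if $I\ge j$. It pays exactly $F$ if $I=0$, and also if $I=i\ge1$ and $B_i\cap D_i$ occurs. In the remaining cases with $I=i$, it does not pass $p_i$ before the last request, and it retreats by at most $p_i$. By (7) it then pays at most $F+3p_i$. Its excess over $F$ is thus nonnegative and has expectation at most
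$$\sum_{i=1}^J3\Lambda^i\cdot w\Lambda^{-i}\cdot\Lambda^{-2}=3Jw\Lambda^{-2}\le\sigma\tag{10}$$
for large $\Lambda$. In particular, $\mathbb E[\mathrm C_{\rm ADV}]\le\mathbb E[F]+\sigma\le J+2$.

**The loss from retreating.** Let $E_0$ be the sure event. For $j\in[J]$, let $E_j$ be the event that $I\ge j$ and that $D_1,\dots,D_{j-1}$ all fail. These events are nested, and each $E_j$ is a single history of observations through step $j$. Given $I=j$, the events $D_1,\dots,D_{j-1}$ are independent fair coins. Hence $\mathbb P(E_j)\ge2^{1-J}w\Lambda^{-j}$ for $j\in[J]$.

Suppose an algorithm has advanced at every earlier step and retreats at step $j$ on $E_j$. Let $s_j$ be the length of the retreat. Then $s_0=\sigma$, and $2s_j\ge\Lambda^{j-1}$ for $j\ge1$. So $2s_j\mathbb P(E_j)\ge2\sigma$ for every $j\in\{0,\dots,J\}$.

By (7), retreating leads to a total cost of at least $F+2s_j$. The algorithm could instead advance and continue with the reference strategy, which has made the same decisions so far. By (10), its conditional expected cost would then be at most $\mathbb E[F\mid E_j]+\sigma/\mathbb P(E_j)$. The loss from retreating is therefore at least $\sigma/\mathbb P(E_j)$.

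Let $q_j$ be the probability that the algorithm retreats at step $j$ when given the history $E_J$. This decision occurs on the source with probability $q_j\mathbb P(E_j)$, so the expected excess over ADV is at least $\sigma\sum_jq_j$. Consistency bounds the excess by $\epsilon(J+2)=\sigma/2$. Hence, on steps $0,\dots,J$ of the history $E_J$, the algorithm reaches $p_J$ with probability at least $1/2$. The offline optimum of this prefix is $\sigma$. The robustness is thus at least
$$\frac{\Lambda^J}{2\sigma}=\Omega\bigl(\epsilon^{-1-J/(v+1)}\bigr)=\Omega(\epsilon^{-\kappa}).\qquad\square$$

## C Proof of Theorem 5.1

Use the parameters of Section A.1. Let $n(u)=\lceil n_0u^{1/\theta}\rceil$, let $w_n$ be the maximum of the first $n$ samples, and set
$$b(u)=\frac{w_{n(u)}}{n_0u}.$$
Then $u\,b(u)$ is nondecreasing. So the robustness bound and inequality (6) hold for every value of the samples. The number of samples used is at most
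$$\lceil n_0\eta^{-\kappa/\theta}\rceil=\mathcal O\bigl(C^{1/(\theta-1)}\epsilon^{-\kappa/\theta}\bigr)=\mathcal O\bigl((C/\epsilon)^{\kappa-1}\bigr),$$
because $\kappa>\theta/(\theta-1)$.

It remains to average (6) over the samples. Bounding the maximum by the sum gives
$$\mathbb E[b(u)]\le2u^{-\beta}\,\mathbb E[\mathrm C_{\rm OPT}].$$
A single sample $W$ satisfies $\mathbb P(Q(W)>s)\le1-s$ for $s\in(0,1)$. Hence $\mathbb P(Q(w_n)>s)\le e^{-ns}$, and integration gives $\mathbb E[Q(w_n)^{\theta-1}]\le\Gamma(\theta)n^{1-\theta}$. It follows that
$$\mathbb E[\Delta(u)]\le\Gamma(\theta)\,u^{-\beta}\,\mathbb E[\mathrm C_{\rm OPT}].$$
By (4) and $\mathrm C_{\rm OPT}\le\mathrm C_{\rm ADV}$, the excess in (6) is $\mathcal O(\eta)\,\mathbb E[\mathrm C_{\rm ADV}]$. Taking $\eta$ to be a sufficiently small constant times $\epsilon$ completes the proof. □
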